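# Random Requests Determine the Minimax Regret of Meta-Learning in Caching Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— A cache that serves related tasks should be able to use earlier tasks to adapt faster to later ones. The existing guarantee covers one relation, namely that all the best configurations are close together, and comes with no lower bound. We determine the value of task similarity in general. For every notion of similarity expressed through distances between uncoded configurations, the minimax task averaged regret of a cache of size $C$ is within a factor of 8 of its regret under uniformly random requests for only $2C$ files. This holds for every library size $N\ge 2C$, number of tasks $M$ and task length $T$. For completely arbitrary notions, uniform requests over the whole library are the worst case up to the factor $N/(C+1)$, which is best possible. Both results extend to bipartite networks. Finally, when the configurations span an unknown $r$-dimensional subspace and movement costs $\beta$ per unit, the minimax regret is $\Theta(\min\{T,\sqrt{T(r+rC/M+\beta C)}\})$, and convex programming attains it. These results answer a question of Narasimha, Kalathil and Shakkottai.**

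***Index Terms*— Caching, communication networks, meta-learning, minimax regret, online learning, representation learning.**

## I. Introduction

Demand at an edge cache changes constantly, but the changes have structure. Popular content drifts, weekday audiences return after the weekend, and traffic is often a changing mixture of a few communities. A policy that exploits such structure can adapt after far fewer requests than one that starts afresh.

Narasimha, Kalathil and Shakkottai [1] formalized this by grouping adversarial requests into $M$ tasks of length $T$. When the best configurations of the tasks lie in a set of diameter $D^*$, they learn an initialization for gradient ascent and bound the task averaged regret by a leading term of order $D^*\sqrt T$. They close by asking how other kinds of task similarity can improve caching, and they single out low dimensional representations.

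The question matters because diameter misses even simple structure. Two disjoint configurations that keep recurring already have the largest possible diameter. Treating each structure separately would take a new policy and a new lower bound every time. We ask instead whether one quantity gives the best achievable regret for every notion of similarity.

### A. Main Results

We describe a notion of similarity by the set $\mathcal S$ of configuration sequences that it allows. Under uniformly random requests for $K$ files, every policy that fills the cache with those files has hit rate $C/K$. The best sequence in $\mathcal S$ does better purely by chance. We call its expected advantage per task the *width* $W_K(\mathcal S)$. The width involves neither a policy nor an adversary, yet it determines the minimax task averaged regret $\bar R^*(\mathcal S)$. For a single cache, our results are as follows.

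1. For every $\mathcal S$ (Theorem 1),
$$W_N(\mathcal S)\le \bar R^*(\mathcal S)\le \frac{N}{C+1}\,W_N(\mathcal S),$$
and the factor is sharp for all $N$ and $C$.

2. If $\mathcal S$ is defined by distances between uncoded configurations, the library size is irrelevant. For every $N\ge2C$ (Theorem 2),
$$W_{2C}(\mathcal S)\le \bar R^*(\mathcal S)\le 8\,W_{2C}(\mathcal S).$$
This covers the diameter of [1], path length, clusters, periodicity and all their combinations.

3. For configurations in an unknown low dimensional subspace, we find the minimax regret up to a universal constant, including the cost of movement (Theorem 3). The algorithm of [1] can be worse by a factor of order $\sqrt C$.

All three upper bounds extend to every bipartite network. The lower bounds in the first two results extend to networks in which each cache has a user of its own.

### B. Related Work

Paschos et al. [2] and Bhattacharjee et al. [3] established the $\Theta(\sqrt{CT})$ regret of a cache against one static configuration, using random requests for their lower bounds. Later work treats mirror descent [4] and dynamic regret [5]. The analysis in [1] builds on gradient based meta-learning [6], and its question about representations refers to the stochastic regression results of [7]. We know of no earlier characterization of caching regret for general benchmark classes.

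The closest results concern sequence prediction. Cover [8] showed that the achievable guarantees for binary prediction are determined by uniformly random bits, and the minimax regret against static binary experts is a Rademacher average [9]. This is the case $N=2$, $C=1$ of Theorem 1. Rakhlin and Sridharan [12] treat a single guess from a larger alphabet, under a stability condition that tightens as the alphabet grows. General Rademacher relaxations [11] apply to caching but are not tight. Perturbing every coordinate in every slot gives order $C\sqrt T$ for one static configuration with $N=2C$.

We use several earlier ideas. Random playout with rounding of subgradients appears in [10]. Water-filling and aggregation of guarantees appear in [12], and correcting a gradient to enforce a constraint appears in [13]. Estimating coordinates through random hashing is familiar from sketching [14], and linear probing is classical [15]. Our new steps are to use the capacity constraint to limit the adversary, and to compress the library without increasing any distance between configurations.

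Recurring comparators are studied for experts, kernel classes and general convex losses in [16], [17], [18]. Section V combines online matrix prediction [19] and the log-determinant regularizer [20], [21] with a step in the spirit of defensive forecasting [22].

## II. Problem Formulation

**Network:** We use the model of [1]. There are $J$ caches of integer capacity $C\ge1$ and a library $[N]=\{1,\dots,N\}$ with $N>C$. User $i$ reaches the caches in $\mathcal J_i$, with weights $w^{i,j}\ge0$. Put
$$L=\max_i\sum_{j\in\mathcal J_i}w^{i,j}>0.$$
The network has *private users of weight $w_0>0$* if each cache has a user who reaches only that cache, with weight at least $w_0$. Only our lower bounds use this property. A *single cache* has $J=1$ and $L=w_0=1$.

**File requests:** Requests arrive one at a time and form $M$ tasks, whose starts are announced. Within a task, each cache is reachable by at most $T$ of the requests. This includes the tasks of total length $T$ considered in [1].

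**Caching:** A cache configuration is a point of
$$\mathcal Y_N=\Big\{y\in[0,1]^N:\sum_n y(n)=C\Big\}.$$
It is *uncoded* if it is the indicator of a set of $C$ files. Before request $t$ of task $m$, the policy chooses $\mathbf y_{t,m}\in\mathcal Y_N^J$. Changes are free until Section V. Our lower bounds also cover randomized policies and policies that leave space unused.

**Utility:** If user $i$ requests file $n$, optimal inelastic routing earns
$$f(\mathbf y)=\max\Big\{\sum_{j\in\mathcal J_i}w^{i,j}z_j:\ 0\le z_j\le y^j(n),\ \sum_jz_j\le1\Big\}.$$
By linear programming duality, $f(\mathbf y)=\min_{\alpha\ge0}\{\alpha+\sum_j(w^{i,j}-\alpha)_+\,y^j(n)\}$. Hence at every $\mathbf y$ there are *slopes* $g^j\in[0,w^{i,j}]$ such that, for all $\mathbf y'$,
$$f(\mathbf y')-f(\mathbf y)\le\sum_{j\in\mathcal J_i}g^j\big(y'^j(n)-y^j(n)\big).\tag{1}$$
The elastic utility $\sum_jw^{i,j}y^j(n)$ also satisfies (1), and all our results apply to it.

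**Task similarity:** A *benchmark* $\mathbf v=(v_m^j)$ assigns a configuration to every task and cache. The regret against it is
$$R(\mathbf v)=\sum_{m}\sum_t\big[f_{t,m}(\mathbf v_m)-f_{t,m}(\mathbf y_{t,m})\big].$$

*Definition 1:* A *similarity class* is a nonempty set $\mathcal S$ of benchmarks. Its minimax task averaged regret is
$$\bar R^*(\mathcal S)=\inf_{\text{policies}}\ \sup_{\text{requests}}\ \sup_{\mathbf v\in\mathcal S}\ \frac1M\,\mathbb E R(\mathbf v).$$

Whenever the best configurations of the individual tasks form a member of $\mathcal S$, the inner supremum is the regret studied in [1]. Our upper bounds therefore apply to that setting. We make no such promise about the requests, and our lower bounds concern this unrestricted problem.

*Definition 2:* For an uncoded benchmark that stores the sets $S_m^j$, let $D(\mathbf v)$ be the table of all distances $|S_m^j\setminus S_{m'}^{j'}|$. A class is *metric* if it consists of the uncoded benchmarks with $D(\mathbf v)\in\mathcal D$, where $\mathcal D$ is closed under decreasing entries.

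The condition says that bringing configurations closer never makes them less similar. The same $\mathcal D$ defines a class on every library, and we use one symbol for all of them. The squared Euclidean distance between two tasks is $2\sum_j|S_m^j\setminus S_{m'}^j|$, so the uncoded benchmarks of diameter at most $D^*$ form a metric class. For a single cache, a best configuration of a task can always be taken uncoded.

*Definition 3:* Let $\xi_{t,m}^j$ be independent and uniform on $[K]$. For benchmarks on the library $[K]$, put
$$Z(\mathbf v)=\sum_{j=1}^J\sum_{m=1}^M\sum_{t=1}^T\Big(v_m^j(\xi^j_{t,m})-\frac CK\Big),\qquad W_K(\mathcal S)=\frac1M\,\mathbb E\sup_{\mathbf v\in\mathcal S}Z(\mathbf v).$$
A *profile* is a function $\rho$ from benchmarks to $\mathbb R\cup\{+\infty\}$ that is finite somewhere. It is *admissible on $[K]$* if
$$\mathbb E\sup_{\mathbf v}\,[Z(\mathbf v)-\rho(\mathbf v)]\le0.$$
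It is *metric* if it is a nondecreasing function of $D(\mathbf v)$ on uncoded benchmarks and is infinite on all others.

Profiles describe guarantees that adapt to the benchmark. The profile equal to $MW_K(\mathcal S)$ on $\mathcal S$ and infinite elsewhere is admissible, so statements about profiles include statements about classes.

## III. Meta Learning Under Arbitrary Task Similarity

We first show that admissibility is necessary. We then build a forecaster whose outputs may have negative entries, and turn those outputs into feasible configurations.

*Lemma 1:* Suppose there are private users of weight $w_0$, and let $C<K\le N$. If a policy guarantees $\mathbb ER(\mathbf v)\le w_0\rho(\mathbf v)$ for all requests and all benchmarks on $[K]$, then $\rho$ is admissible on $[K]$.

*Proof:* Let the private user of cache $j$, whose weight is $w_j\ge w_0$, request the files $\xi_{t,m}^j$. The policy earns at most $w_jC/K$ in expectation on each request. Write $Z^j$ for the terms of $Z$ belonging to cache $j$. Averaging the guarantee gives
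$$\mathbb E\sup_{\mathbf v}\Big[\sum_jw_jZ^j(\mathbf v)-w_0\rho(\mathbf v)\Big]\le0.$$
The left side is convex in each $w_j$. By Jensen's inequality it is smallest at $w_j=0$, since the $Z^j$ are independent and centered. We may therefore lower every $w_j$ to $w_0$. ■

Consider the following game on the library $[K]$, with a parameter $\lambda>0$. In each slot, a forecaster announces $b^j\in\mathbb R^K$ for every cache. An opponent then chooses a set $A$ of caches and vectors $x^j\in\mathbb R^K$, $j\in A$, such that
$$\sum_{j\in A}\Big(\frac1K\sum_kx^j(k)-\min_kx^j(k)\Big)\le\frac\lambda K.\tag{2}$$
Each cache may be chosen at most $T$ times per task.

*Lemma 2:* If $\rho$ is admissible on $[K]$, there is a deterministic forecaster with $b^j\le1$ and $\sum_kb^j(k)=C$ such that, for every $\mathbf v$,
$$\sum_m\sum_t\sum_{j\in A_{t,m}}\langle x_{t,m}^j,\,v_m^j-b_{t,m}^j\rangle\le\lambda\rho(\mathbf v).\tag{3}$$

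*Proof:* By scaling, assume $\lambda=1$. Both $v_m^j$ and $b^j$ will sum to $C$, so we may also assume that each $x^j$ sums to zero.

Let $P(\mathbf v)$ be the part of the left side of (3) accumulated so far. Whenever cache $j$ is chosen in task $m$, delete from $Z$ the next term with indices $(m,j)$. Let $Z'$ be the sum of the remaining terms, and put
$$F=\sup_{\mathbf v}\,[P(\mathbf v)+Z'(\mathbf v)-\rho(\mathbf v)],\qquad V=\mathbb EF.$$
Initially $V\le0$. For each cache, let $\xi^j$ be the variable in its next term for the current task, and announce
$$b^j(k)=\frac CK+\mathbb E[F\mid\xi^j=k]-V.$$
If no term remains, the cache cannot be chosen again in this task, and we announce the constant $C/K$.

The entries of $b^j$ sum to $C$. Let $F^-$ be $F$ with the term of $\xi^j$ removed. Then $F\le F^-+1-C/K$, while $V\ge\mathbb EF^-$ by Jensen's inequality. Hence $b^j\le1$.

We claim that $V$ never increases. Given the opponent's choice, (2) shows that
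$$h=1+K\sum_{j\in A}x^j(\xi^j)$$
is nonnegative, and it has mean one. Under the probability measure with density $h$, each $\xi^j$ with $j\in A$ has law $1/K+x^j$. Its term $v_m^j(\xi^j)-C/K$ therefore has mean $\langle x^j,v_m^j\rangle$. All other variables remain uniform and independent of $(\xi^j)_{j\in A}$.

Let $Z''$ be $Z'$ without the terms of $(\xi^j)_{j\in A}$. Moving the expectation over these variables inside the supremum gives
$$\mathbb E\sup_{\mathbf v}\Big[P(\mathbf v)+\sum_{j\in A}\langle x^j,v_m^j\rangle+Z''(\mathbf v)-\rho(\mathbf v)\Big]\le\mathbb E[hF]=V+\sum_{j\in A}\langle x^j,b^j\rangle.$$
Subtracting the last sum proves the claim. At the end, $Z'$ is centered, so $P(\mathbf v)-\rho(\mathbf v)\le V\le0$ for every $\mathbf v$. ■

Condition (2) allows a large positive entry, provided the negative part is spread thinly. The capacity constraint supplies this spreading.

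*Lemma 3 (water-filling):* For every $a\in\mathbb R^N$ with $a\le1$, there are $y\in\mathcal Y_N$ and $\theta\ge0$ such that $y\ge a-\theta$. Moreover, if $\theta>0$, the set $U=\{n:a(n)>\theta\}$ satisfies
$$|U|\ge C+1,\qquad\frac1{|U|}\sum_{n\in U}a(n)=\theta+\frac C{|U|}.\tag{4}$$

*Proof:* If $\sum_na(n)_+\le C$, take $\theta=0$ and increase $a_+$ to a point of $\mathcal Y_N$. Otherwise, choose $\theta>0$ so that $y=(a-\theta)_+$ sums to $C$. Every entry of $y$ is less than one, so more than $C$ entries are positive. Summing over them gives (4). ■

Below, $e_n$ denotes a coordinate vector and $\mathbf 1_U$ the indicator of $U$.

**Algorithm 1: Caching by Random Playout**

Run the forecaster of Lemma 2 with $K=N$ and $\lambda=LN/(C+1)$. In each slot:

1. For each cache, apply Lemma 3 to $b^j$ to get $y^j,\theta^j,U^j$. Store $y^j$.
2. Observe the request $(i,n)$ and compute its slopes $g^j$.
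3. Give the forecaster $A=\mathcal J_i$ and $x^j=g^j(e_n-\mathbf 1_{U^j}/|U^j|)$, omitting the second term when $\theta^j=0$.

*Theorem 1:* If $\rho$ is admissible on $[N]$, then Algorithm 1 guarantees
$$R(\mathbf v)\le\frac{LN}{C+1}\,\rho(\mathbf v)$$
for all requests and benchmarks. Consequently, every similarity class satisfies
$$w_0W_N(\mathcal S)\le\bar R^*(\mathcal S)\le\frac{LN}{C+1}\,W_N(\mathcal S),$$
where the lower bound assumes private users of weight $w_0$. For a single cache, the factor $N/(C+1)$ cannot be reduced for any $N>C$.

*Proof:* By (4) and $N\ge C+1$, cache $j$ contributes at most $g^j/(C+1)$ to the left side of (2). The total is at most $L/(C+1)=\lambda/N$, so Lemma 2 applies.

Fix a cache in $\mathcal J_i$ and drop its index. If $\theta>0$, then for every $v\in\mathcal Y_N$,
$$\langle x,v-b\rangle=g\Big[v(n)-b(n)+\theta+\frac{C-\sum_{n'\in U}v(n')}{|U|}\Big]\ge g\,[v(n)-y(n)].$$
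If $\theta=0$, the same inequality follows from $y\ge b$. Summing and using (1) and (3) proves the upper bounds. Lemma 1 gives the lower bound.

For sharpness, take $M=T=1$ and let $\mathcal S$ consist of the $C$-element subsets of $[C+1]$. Then $W_N(\mathcal S)=(C+1)/N-C/N=1/N$. Every policy stores, in expectation, at most $C/(C+1)$ of some file in $[C+1]$. Requesting that file gives regret at least $1/(C+1)$. ■

*Remark:* For the single cache simulated in [1], with $C=900$ and $N=3000$, the factor is below $3.34$. For $N=C+1$ it equals one, so uniform requests are exactly the worst case for every class.

## IV. Distance Based Similarity and Large Libraries

Theorem 1 weakens when the library is much larger than the cache. For metric classes we remove this dependence by hashing the library into $2C$ cells.

Arrange the cells in a circle and let $\pi:[N]\to[2C]$ be a uniformly random map. Insert the files of a set $S$, with $|S|\le C$, one at a time, placing file $n$ in the first free cell at or after $\pi(n)$. Let $\psi_\pi(S)$ be the set of occupied cells.

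This set does not depend on the order of insertion. Indeed, consider two consecutive insertions. If their first free cells differ, each takes its own in either order. Otherwise they take that cell and the next free one. It follows that $\psi_\pi$ is monotone, that $|\psi_\pi(S)|=|S|$, and that $\pi(S)\subseteq\psi_\pi(S)$. In particular,
$$|\psi_\pi(S)\setminus\psi_\pi(S')|\le|\psi_\pi(S)\setminus\psi_\pi(S\cap S')|=|S\setminus S'|.\tag{5}$$

Hashing can concentrate the negative part of the feedback on a few cells, which would violate (2). We therefore discount crowded cells. The next lemma shows that the resulting bias is harmless.

*Lemma 4:* For every $U\subseteq[N]$ with $|U|>C$, there are weights $\omega_{U,n}=\omega_{U,n}(\pi)\in[0,4]$, $n\in U$, such that for every $\pi$ and every cell $k$,
$$\frac1{|U|}\sum_{n\in U:\,\pi(n)=k}\omega_{U,n}\le\frac2C.\tag{6}$$
Moreover, for every set $S$ of $C$ files, the numbers $\mu_{U,n}(S)=\mathbb E_\pi[\omega_{U,n}\mathbf 1\{\pi(n)\notin\psi_\pi(S)\}]$ satisfy
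$$\mu_{U,n}(S)\le\mathbf 1\{n\notin S\},\qquad\sum_{n\in U}\mu_{U,n}(S)\ge|U|-C.\tag{7}$$

*Proof:* Put $s_0=|U|-C$ and $\nu=s_0/(2C)$. Let $B_s$ be binomial with $s$ trials and success probability $1/(2C)$, and define
$$\gamma(s)=\mathbb E\frac1{\nu+1+B_{s-1}},\qquad s\ge1.$$
This function is nonincreasing. On the other hand, $s\gamma(s)$ is nondecreasing, because
$$\frac{s\gamma(s)}{2C}=\mathbb E\frac{B_s}{\nu+B_s}.$$
Jensen's inequality gives $1/\gamma(s_0)\le1+2\nu=|U|/C$.

Let $c_n\ge1$ count the files of $U$ mapped to $\pi(n)$, and set
$$\omega_{U,n}=\frac2{\gamma(s_0)(\nu+c_n)}.$$
Each weight is at most $2(1+2\nu)/(1+\nu)\le4$. The weights in one cell sum to at most $2/\gamma(s_0)\le 2|U|/C$, which is (6).

If $n\in S$, then $\mu_{U,n}(S)=0$. Now let $n\in U\setminus S$, and put $s=|U\setminus S|\ge s_0$. The event $\pi(n)\notin\psi_\pi(S)$ depends only on the values of $\pi$ on $S\cup\{n\}$. It has probability $1/2$, since $\pi(n)$ is independent of the $C$ occupied cells.

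On this event no file of $S$ is mapped to $\pi(n)$. Thus $c_n-1$ is conditionally distributed as $B_{s-1}$, and
$$\mu_{U,n}(S)=\frac{\gamma(s)}{\gamma(s_0)}\le1.$$
Summing over $U\setminus S$ gives $s\gamma(s)/\gamma(s_0)\ge s_0$. ■

**Algorithm 2: Caching Through a Hashed Library**

For every map $\pi$, run a copy of the forecaster of Lemma 2 with $K=2C$ and $\lambda=8L$. In each slot do the following, where the cache index is omitted.

1. For each cache, use the forecasts $b_\pi$ to compute
$$\hat\mu_{U,n}=\mathbb E_\pi\big[\omega_{U,n}\,(1-b_\pi(\pi(n)))\big],\qquad a(n)=1-\max_{U\ni n,\ |U|>C}\hat\mu_{U,n}.$$
Let $U_n$ attain the maximum.
2. For each cache, apply Lemma 3 to $a$ to get $y,\theta,U$. Store $y$.
3. On request $(i,n)$, give copy $\pi$ the set $A=\mathcal J_i$ and, for each cache in it,
$$x_\pi=g\Big(\omega_{U_n,n}\,e_{\pi(n)}-\frac1{|U|}\sum_{n'\in U}\omega_{U,n'}\,e_{\pi(n')}\Big),$$
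omitting the sum when $\theta=0$.

*Theorem 2:* If a metric profile $\rho$ is admissible on $[2C]$, then for every library size Algorithm 2 guarantees
$$R(\mathbf v)\le8L\,\rho(\mathbf v)$$
for all requests and benchmarks. Consequently, every metric class satisfies
$$w_0W_{2C}(\mathcal S)\le\bar R^*(\mathcal S)\le8L\,W_{2C}(\mathcal S),$$
where the lower bound assumes $N\ge2C$ and private users of weight $w_0$.

*Proof:* Since $b_\pi\le1$, we have $a\le1$, so Lemma 3 applies. The mean entry of $x_\pi$ is at most $4g/(2C)$. By (6), its smallest entry is at least $-2g/C$. The left side of (2) is therefore at most $4L/C=\lambda/K$, and every copy satisfies (3).

Fix a slot and a cache in $\mathcal J_i$, and let $S$ be the set that the benchmark stores there. For any $U'$ with $|U'|>C$ and any $n'\in U'$,
$$\mathbb E_\pi\big\langle\omega_{U',n'}\,e_{\pi(n')},\,\mathbf 1_{\psi_\pi(S)}-b_\pi\big\rangle=\hat\mu_{U',n'}-\mu_{U',n'}(S).$$
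For the requested file, the first part of (7) gives
$$\hat\mu_{U_n,n}-\mu_{U_n,n}(S)\ge\mathbf 1_S(n)-a(n).$$
If $\theta>0$, then the second part of (7), the bound $\hat\mu_{U,n'}\le1-a(n')$ and (4) give
$$\frac1{|U|}\sum_{n'\in U}\big(\mu_{U,n'}(S)-\hat\mu_{U,n'}\big)\ge\frac1{|U|}\sum_{n'\in U}a(n')-\frac C{|U|}=\theta.$$
In either case,
$$\mathbb E_\pi\langle x_\pi,\mathbf 1_{\psi_\pi(S)}-b_\pi\rangle\ge g\,[\mathbf 1_S(n)-a(n)+\theta]\ge g\,[\mathbf 1_S(n)-y(n)].$$

Let $\psi_\pi\mathbf v$ be the benchmark on $[2C]$ obtained by applying $\psi_\pi$ to every stored set. Sum the last inequality over slots and caches. By (1) and (3),
$$R(\mathbf v)\le8L\,\mathbb E_\pi\,\rho(\psi_\pi\mathbf v).$$
By (5), $D(\psi_\pi\mathbf v)\le D(\mathbf v)$ entrywise, so $\rho(\psi_\pi\mathbf v)\le\rho(\mathbf v)$. This proves the upper bounds. Lemma 1 with $K=2C$ gives the lower bound. ■

The analysis in [1] takes both $D^*$ and the division into tasks as given. Theorem 2 lets us relax either assumption.

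*Corollary 1:*

(a) For any metric classes $\mathcal S_1,\dots,\mathcal S_Q$, one policy guarantees, for every $q$ and every $\mathbf v\in\mathcal S_q$,
$$\frac{R(\mathbf v)}M\le8L\Big(W_{2C}(\mathcal S_q)+\sqrt{\frac{JT\ln Q}{2M}}\Big).$$

(b) Suppose a single cache knows $M$, $T$ and the total number of requests, but not the task lengths, which lie in $[T]$. Against any metric class $\mathcal S$ it can guarantee
$$R(\mathbf v)/M\le8W_{2C}(\mathcal S)+8\sqrt{(T\ln T)/2}.$$

*Proof:* The variable $\sup_{\mathcal S_q}Z$ changes by at most one when any of its $MJT$ independent arguments changes. By the bounded differences inequality, it is sub-Gaussian with variance proxy $MJT/4$. Hence
$$\mathbb E\max_q\Big[\sup_{\mathcal S_q}Z-MW_{2C}(\mathcal S_q)\Big]\le\sqrt{MJT\ln Q/2}.$$
Adding this bound to $\min\{MW_{2C}(\mathcal S_q):\mathbf v\in\mathcal S_q\}$ gives an admissible metric profile, which proves (a).

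For (b), regard each of the at most $MT$ requests as its own task. Each of the at most $T^M$ segmentations defines a metric class, consisting of the sequences that are constant on segments and whose segment values lie in $\mathcal S$. Its expected supremum is at most $MW_{2C}(\mathcal S)$, because lengthening a segment to $T$ only adds independent centered terms. Apply (a) to these classes. ■

To obtain explicit rates we need one more lower bound. Split $[2C]$ into $C$ pairs. A *paired* benchmark stores one file from each pair in each task, so it is described by an $M\times C$ array of signs.

*Lemma 5:* Consider a single cache with $N\ge2C$. Partition $[M]\times[C]$ into $Q$ parts, each of size at least $MC/(2Q)$. If $\mathcal S$ contains all paired benchmarks that are constant on each part, then
$$\bar R^*(\mathcal S)\ge\tfrac18\min\{T,\sqrt{QT/M}\}.$$

*Proof:* Over these benchmarks, $\sup Z=\frac12\sum_{q}|X_q|$, where $X_q$ is the signed number of requests in part $q$. This is a sum of independent symmetric variables in $\{0,\pm1\}$. Its variance $\sigma^2$ is at least $MT/(2Q)$, and $\mathbb EX_q^4\le\sigma^2+3\sigma^4$. Hölder's inequality gives
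$$\mathbb E|X_q|\ge\frac{(\mathbb EX_q^2)^{3/2}}{(\mathbb EX_q^4)^{1/2}}\ge\tfrac12\min\{\sigma^2,\sigma\}.\tag{8}$$
Sum over the parts and apply Lemma 1. ■

We use two partitions, with groups as equal in size as possible.

- **(P1)** Cross $r\le M$ groups of tasks with single pairs. Then $Q=rC$, and each benchmark uses at most $r$ configurations.
- **(P2)** Cross single tasks with $d\le C$ groups of pairs. Then $Q=dM$, and each benchmark uses at most $2^d$ configurations, which span dimension at most $d+1$.

*Corollary 2:* For a single cache with $N\ge2C$, let $\mathcal S$ consist of the uncoded benchmarks that use at most $r$ distinct configurations, where $2\le r\le\min\{M,2^C\}$. Then
$$\bar R^*(\mathcal S)=\Theta\Big(\min\Big\{T,\sqrt{T(\ln r+rC/M)}\Big\}\Big).$$

*Proof:* The class is metric and has at most $r^M4^{rC}$ members on $[2C]$. The sub-Gaussian maximal inequality gives $MW_{2C}\le\sqrt{MT\ln(r^M4^{rC})/2}$. Apply Theorem 2 and the trivial bound $T$. For the lower bound, use (P1), and (P2) with $d=\lfloor\log_2r\rfloor$. ■

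## V. Low Dimensional Representations and the Smoothed Problem

Let $\mathcal L_r$ contain all benchmarks, coded or uncoded, for which $\mathbf v_1,\dots,\mathbf v_M\in\mathbb R^{JN}$ span dimension at most $r$. The subspace is unknown to the policy. This class is not metric, so we remove the dependence on $N$ by a separate argument.

In this section each task has at most $T$ requests in total. Moving from $\mathbf y^-$ to $\mathbf y$ costs the policy $\beta\|\mathbf y-\mathbf y^-\|_1$, while the benchmark moves for free. Write $\bar R^*_\beta$ for the resulting minimax regret. Our upper bound charges moves between tasks as well, and our lower bound holds even if those moves are free, as in [1].

We use two known results.

- **Regularized leader [24, Ch. 7].** Suppose a regularizer on a compact convex set is $\sigma$-strongly convex in some norm and has range at most $\tau$. For at most $H$ linear payoffs that are $G$-Lipschitz in that norm, the suitably tuned regularized leader has regret at most $G\sqrt{2\tau H/\sigma}$.
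- **Kiefer–Wolfowitz theorem [23].** If $\mathbf v_1,\dots,\mathbf v_M$ span dimension at most $r$, some convex combination $\Sigma$ of the matrices $\mathbf v_m\mathbf v_m^\top$ has that span as its range and satisfies $\mathbf v_m^\top\Sigma^+\mathbf v_m\le r$ for all $m$. Here $\Sigma^+$ is the pseudoinverse.

Index symmetric matrices by the $M$ tasks and the $JN$ cache-file pairs. Put $\tau=M+JC$ and
$$\mathcal K=\{X\succeq0:\ X_{aa}\le1\text{ for all }a,\ \operatorname{tr}X\le\tau\}.$$
Let $X_m\in\mathbb R^{JN}$ be the cache-file part of row $m$. Let $\mathcal G=\{\mathbf p\in\mathbb R_+^{JN}:\|\mathbf p\|_1\le L\}$. The slopes of any request form a vector $\mathbf g\in\mathcal G$.

**Algorithm 3: Smoothed Subspace Caching**

Run the regularized leader on $\mathcal K$ with regularizer $-\ln\det(I+X)$. Put $\eta=\sqrt{JC/(2\beta LT)}$. In each slot of task $m$, with previous configuration $\mathbf y^-$:

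1. Set $\mathbf b=\sqrt r\,X_m$, where $X$ is the current leader.
2. Find a saddle point $(\mathbf y,\mathbf p)$ of
$$\min_{\mathbf y\in\mathcal Y_N^J}\ \max_{\mathbf p\in\mathcal G}\ \langle\mathbf p,\mathbf b-\mathbf y\rangle+\frac1{2\eta}\|\mathbf y-\mathbf y^-\|_2^2,$$
omitting the last term if $\beta=0$. Store $\mathbf y$.
3. Observe $\mathbf g$ and give the leader the payoff $X\mapsto\sqrt r\,\langle\mathbf g-\mathbf p,X_m\rangle$.

Each slot requires two convex programs of polynomial size.

*Theorem 3:* On every network, the smoothed task averaged regret of Algorithm 3 against $\mathcal L_r$ is at most
$$4L\sqrt{2rT(1+JC/M)}+2\sqrt{2\beta LJCT}.\tag{9}$$
For a single cache with $N\ge2C$ and $2\le r\le\min\{M,C\}$, and for every $T\ge1$ and $\beta\ge0$,
$$\bar R^*_\beta(\mathcal L_r)=\Theta\Big(\min\Big\{T,\sqrt{T\big(r+rC/M+\beta C\big)}\Big\}\Big).\tag{10}$$

*Proof:* Fix $\mathbf v\in\mathcal L_r$. By (1), the utility lost in one slot is at most
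$$\langle\mathbf g,\mathbf v_m-\mathbf y\rangle=\langle\mathbf g-\mathbf p,\mathbf v_m-\mathbf b\rangle+\langle\mathbf g-\mathbf p,\mathbf b-\mathbf y\rangle+\langle\mathbf p,\mathbf v_m-\mathbf y\rangle.\tag{11}$$
The middle term is nonpositive, because $\mathbf p$ maximizes $\langle\cdot,\mathbf b-\mathbf y\rangle$ over $\mathcal G$.

*The first term.* Take $\Sigma$ from the Kiefer–Wolfowitz theorem, and let $X^*$ be the Gram matrix of the vectors
$$r^{-1/2}(\Sigma^+)^{1/2}\mathbf v_m\quad(m\in[M]),\qquad\Sigma^{1/2}e_a\quad(a\in[JN]).$$
All have norm at most one, and $\operatorname{tr}\Sigma\le JC$. Hence $X^*\in\mathcal K$, and $\sqrt r\,X_m^*=\mathbf v_m$. The first terms in (11) therefore sum to the leader's regret against $X^*$.

On $\mathcal K$ we have $0\le\ln\det(I+X)\le\tau$. With $B=I+X$, the second derivative of the regularizer in a symmetric direction $E$ is
$$\|B^{-1/2}EB^{-1/2}\|_F^2\ge\max_{a,c}\frac{E_{ac}^2}{B_{aa}B_{cc}}\ge\frac14\max_{a,c}E_{ac}^2.$$
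So the regularizer is $1/4$-strongly convex in the largest-entry norm. The payoffs are $2L\sqrt r$-Lipschitz in that norm, and the leader's regret is at most $4L\sqrt{2r\tau MT}$.

*The last term and movement.* If $\beta=0$, then $\mathbf y$ maximizes $\langle\mathbf p,\cdot\rangle$ and the last term in (11) is nonpositive. Otherwise, $\mathbf y$ is the Euclidean projection of $\mathbf y^-+\eta\mathbf p$ onto $\mathcal Y_N^J$, so
$$\eta\langle\mathbf p,\mathbf v_m-\mathbf y\rangle\le\langle\mathbf y-\mathbf y^-,\mathbf v_m-\mathbf y\rangle\le\tfrac12\|\mathbf v_m-\mathbf y^-\|_2^2-\tfrac12\|\mathbf v_m-\mathbf y\|_2^2.$$
The squared diameter of $\mathcal Y_N^J$ is at most $2JC$. The last terms thus sum to at most $JC/\eta$ in each task.

Since $\mathbf p\ge0$, the projection subtracts a nonnegative constant within each cache and clips to $[0,1]$. Hence $\mathbf y\le\mathbf y^-+\eta\mathbf p$. Total storage is unchanged, so $\|\mathbf y-\mathbf y^-\|_1\le2\eta L$. The last terms and the movement cost together contribute at most
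$$JC/\eta+2\beta\eta LT=2\sqrt{2\beta LJCT}$$
per task. This proves (9). A single cache that never moves has regret at most $T$ per task, which completes the upper bound in (10).

*Lower bound.* Lemma 5 with (P1), and with (P2) for $d=r-1$, gives the terms that involve $r$. It remains to treat $\beta$.

Split $[2C]$ into two sets of size $C$. Divide each task into blocks of length $\ell=\lfloor2\beta C\rfloor+1$, with the last possibly shorter. In each block, a fair coin selects one set, and requests are drawn uniformly from it.

Fix a task. Let $u$ be the uniform distribution on $[2C]$, let $n_t$ be request $t$, and put
$$\Lambda_t=\mathbb E\Big[\sum_{s=t}^T(e_{n_s}-u)\ \Big|\ \text{history before request }t\Big].$$
Only a block that has already begun contributes to this expectation. Hence $\Lambda_1=0$ and $\|\Lambda_t\|_\infty\le(\ell-1)/(2C)\le\beta$. Summation by parts gives, for any policy,
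$$\mathbb E\sum_t\langle e_{n_t}-u,y_t\rangle=\mathbb E\sum_{t\ge2}\langle\Lambda_t,y_t-y_{t-1}\rangle\le\beta\,\mathbb E\sum_{t\ge2}\|y_t-y_{t-1}\|_1.$$
Since $\langle u,y_t\rangle\le1/2$, the policy's expected utility net of movement is at most $T/2$.

The benchmark that stores the better of the two sets in each task belongs to $\mathcal L_2$. It earns $T/2+\frac12|\sum_k\epsilon_k\ell_k|$, where $\epsilon_k$ are the coin signs and $\ell_k$ the block lengths. We have $\sum_k\ell_k^2\ge\frac12T\min\{T,\ell\}$. The fourth moment of the signed sum is at most $3(\sum_k\ell_k^2)^2$, so the first inequality in (8) bounds the expected regret per task below by
$$\tfrac12\sqrt{\tfrac13\textstyle\sum_k\ell_k^2}\ \ge\ \tfrac15\min\{T,\sqrt{2\beta CT}\}.\tag{12}$$
The largest of the three lower bounds gives (10). ■

*Remarks:* With free movement and $M\ge C$, the regret of a single cache is of order $\sqrt{rT}$ for $T\ge r$. The number of requests needed to adapt then scales with the dimension $r$ instead of the capacity $C$. The full gain survives while $\beta\le r/C$, and it disappears when $\beta$ is a constant.

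The algorithm of [1] cannot obtain this gain, whatever initialization it learns. On a single cache, its step size $D^*/\sqrt T\le\sqrt{2C/T}$ limits its $\ell_1$ movement within a task to $2\sqrt{2CT}$. Apply (12) with $\beta=1/400$ and subtract the movement cost. For $T\ge C$, its regret with free movement is then at least $\sqrt{2CT}/200$ per task, against benchmarks that use only two configurations. Algorithm 3 has regret $O(\sqrt T)$ against these benchmarks once $M\ge C$.

## VI. Conclusion

The value of a notion of task similarity can be read from how well it fits random requests. For a single cache and any distance based notion, $2C$ files suffice to determine the minimax regret within a factor of 8. For low dimensional representations, the optimal regret has separate terms for adapting to a task, learning the subspace and moving files.

Some limits remain. Algorithms 1 and 2 are explicit and deterministic, but they use exponentially large averages, and we make no claim about their running time. We also leave open matching lower bounds for networks without private users, and a characterization of the smoothed regret for general classes.
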